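\documentclass[11pt]{article}
\usepackage[margin=1.09in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wt}[1]{\langle#1\rangle}

\title{Depth-Independent Utility of Differentially Private\\ Gradient Descent for Deep Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the accuracy lost by training a residual network with differentially private gradient descent is bounded independently of the depth and of the width of the blocks. The result holds for smooth pre-normalized blocks with square-root scaling and a residual stream of fixed dimension. After any fixed training time on $n$ samples, the $(\epsilon,\delta)$-private run and the noiseless run compute functions at distance $O(\sqrt{\log(1/\delta)}/(n\epsilon))$, and the rate in $n\epsilon$ is optimal. The algorithm is the standard one and the network is not linearized. We also obtain a size-independent rate of convergence to stationary points and, for a concrete architecture, convergence to the Bayes risk with a sample size that does not depend on the depth. The proofs measure the injected noise by its variation in the layer index, which stays small while its Euclidean norm diverges.
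\end{abstract}
\tableofcontents

\section{Introduction}

How the cost of privacy depends on the size of a neural network is a basic open question in the theory of private learning. Differentially private gradient descent (DP-GD) clips the gradient of each sample and adds independent Gaussian noise to every weight \cite{abadi,BST}. With $p$ weights and $n$ samples, its general guarantees are functions of $\sqrt p/(n\epsilon)$. They are empty once $p$ exceeds $(n\epsilon)^2$, and the dependence on $p$ is unavoidable in the worst case \cite{BST}. Yet very large residual networks can be trained privately to good accuracy \cite{de}. One would therefore like to know whether a deep network, trained outside the linearized regime, can be made arbitrarily large at no additional cost.

We answer this question positively for residual networks that grow in depth and in block width. The weights found by DP-GD end up arbitrarily far from those found without noise, but the two networks compute almost the same function. Viewed as a function of the layer index, the noise is a small rough perturbation, and we show that the forward and backward passes are stable under such perturbations throughout training.

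\subsection{Dimension dependence in private learning}

Earlier utility bounds fall into three groups: bounds for general objectives, bounds under a low-rank hypothesis, and bounds for linear or nearly linear models. Throughout, we write
\begin{equation}\label{eq:zeta}
\zeta=\frac{\sqrt{\log(1/\delta)}}{n\epsilon}.
\end{equation}

For \emph{general} smooth non-convex objectives, DP-GD finds a point with gradient of order $(\sqrt p\,\zeta)^{1/2}$ \cite{WYX}, and variance reduction improves the exponent to $2/3$ \cite{arora}. These results apply to deep networks, but they give no information for large depth at a fixed sample size.

The factor $\sqrt p$ can be removed under a \emph{low-rank hypothesis}. For convex losses, \cite{li} assumes that gradients concentrate near a low-dimensional subspace and \cite{ma} assumes a bound on the trace of the Hessian. A related effective rank condition is used for non-convex losses in \cite{dpzero}. For neural networks, such conditions are supported by measurements rather than derived from the architecture. Other authors avoid the problem by changing the algorithm \cite{zhou,hyper}.

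For \emph{generalized linear models}, dimension-free bounds need no such hypothesis \cite{JT,SSTT}. For random feature regression, \cite{BM} shows that privacy can be asymptotically free under heavy over-parametrization. The effect of depth is studied in \cite{ye}, with utility bounds for the linearized network, and \cite{shen} treats multi-layer networks in the neural tangent kernel regime. The recent analysis of Kolmogorov--Arnold networks in \cite{kan} requires the width to be bounded from above as well as from below.

We know of no earlier utility bound for DP-GD that is uniform in the depth of a network that is not linearized.

\subsection{Contributions}

We consider residual networks with $L$ blocks of $M$ units each, acting on a residual stream of fixed dimension $d$. All the upper bounds below are independent of $L$ and $M$.
\begin{itemize}
\item \textbf{Cost of privacy.} After a fixed training time, the private network is uniformly within $O(\zeta)$ of the noiseless one, and within $O(\zeta+n^{-1/2})$ of the network trained on the population (Theorem \ref{thm:main}).
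\item \textbf{Stationary points.} With a quadratic penalty and a training time of order $1/\zeta$, the private network is within $O(\zeta^{1/2})$ of a network with gradient $O(\zeta^{1/2})$ (Theorem \ref{thm:stat}).
\item \textbf{Global convergence.} For a $\tanh$ network with a separate output coordinate, DP-GD approaches the Bayes risk of every bounded regression problem. One sample size and one set of hyperparameters work for all large depths, even with one unit per block (Theorem \ref{thm:global}).
\item \textbf{Sharpness.} No private algorithm improves on the rate $1/(n\epsilon)$. Theorem \ref{thm:main} fails if the blocks lack a sign symmetry, or if the square-root scaling is replaced by a larger power (Section \ref{sec:sharp}).
\end{itemize}

Closely related is the analysis of noiseless gradient descent by Cont, Rossier and Xu \cite{CRX}. With branches scaled by $L^{-1/2}$, they obtain depth-independent estimates by following the regularity of the weights in the layer index along the optimization path. They bound the gradient from below at the first layer and use this regularity to carry the bound to later layers. We use the same scaling, and their first-layer idea in Theorem \ref{thm:global}. Their norms diverge with $L$ once privacy noise is added; we work with a variation norm from rough path theory \cite{lyons}.

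Rough paths were applied to the stability of residual networks in \cite{BFT}, and our deterministic flow estimate follows the method of Davie \cite{davie}. Gassiat and Suciu \cite{GS} describe noiseless training as a square-integrable shift of a rough initialization. We borrow this viewpoint, and their way of exploiting a gradient bound that decays like the inverse of the distance travelled. Large-depth limits without privacy are studied in \cite{MFBV,MWSB,chizat}. The main new estimate here is Lemma \ref{lem:main}. It bounds the effect of the privacy noise on outputs and gradients uniformly over all bounded shifts. Uniformity is needed because the shift produced by training depends on the noise in every layer.

\paragraph{Notations}
We write $|\cdot|$ for norms in spaces of fixed finite dimension, and $\norm{\cdot}$ for the Euclidean norm of a full weight vector or the norm of a Hilbert space. The norm $\norm{\cdot}_{C^j}$ is the supremum of the derivatives of order $0$ to $j$. The constant $C$ may change from line to line. It depends on the objects in Assumption \ref{ass} and on the parameters fixed in each statement, but never on $L,M,n,\epsilon,\delta$ or the training set.

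\section{Residual networks and private gradient descent}

Let $P=LM$ be the number of units and let $\theta=(\theta_{k,m})\in(\R^{D})^{L\times M}$, so that there are $p=DP$ weights. For an input $x\in\R^d$, the hidden states are
\begin{equation}\label{eq:net}
h_0=x,\qquad h_k=h_{k-1}+\frac1{\sqrt P}\sum_{m=1}^M g\big(\nu(h_{k-1}),\theta_{k,m}\big),\quad k=1,\dots,L,
\end{equation}
and the output is $F(x,\theta)=h_L$. Here $\nu$ is a normalization map and $g$ is one unit. Given a loss $\ell$, let $\ell_{x,y}(\theta)=\ell(F(x,\theta),y)$. For a distribution $\DD$ of pairs $(x,y)$ and a clipping threshold $c>0$, set
\[
J_\DD(\theta)=\int \ell_{x,y}(\theta)\,d\DD,\qquad G_\DD(\theta)=\int \Pi_c\big(\nabla\ell_{x,y}(\theta)\big)\,d\DD,
\]
where $\Pi_c$ is the projection onto the centred ball of radius $c$.

Let $\DD_n$ be the empirical measure of the training set, and let $\epsilon\in(0,1]$ and $\delta\in(0,1/e]$. Starting from $\theta(0)=\xi$, DP-GD performs the $T$ updates
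\begin{equation}\label{eq:dpgd}
\theta(t+1)=\theta(t)-\eta\Big(G_{\DD_n}(\theta(t))+\lambda(\theta(t)-\xi)+\sigma Z(t)\Big),\qquad \sigma=4c\sqrt T\,\zeta,
\end{equation}
where the $Z(t)$ are independent standard Gaussian vectors. We take $\lambda=0$ everywhere except in Theorem \ref{thm:stat}.

Replacing one sample changes $G_{\DD_n}$ by at most $2c/n$. By \cite{BS}, the trajectory is therefore $\rho$-zero-concentrated differentially private with $\rho=T(2c/n)^2/(2\sigma^2)=\epsilon^2/(8\log(1/\delta))$. This implies $(\epsilon,\delta)$-differential privacy, because $\rho+2\sqrt{\rho\log(1/\delta)}\le\epsilon$.

We compare \eqref{eq:dpgd} with the noiseless run from the same initialization,
\begin{equation}\label{eq:gd}
\theta^\DD(0)=\xi,\qquad \theta^\DD(t+1)=\theta^\DD(t)-\eta\, G_\DD(\theta^\DD(t)).
\end{equation}

\begin{assumption}\label{ass}\
\begin{itemize}
\item[(i)] Normalization: $\nu$ maps $\R^d$ into the open unit ball $\mathbb B$ of $\R^{d'}$ and has bounded derivatives of every order.
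\item[(ii)] Smooth units: $g$ is smooth. For some $q\ge1$, its partial derivatives of order $0$ to $d'+8$ at $(z,\vartheta)\in\mathbb B\times\R^D$ are bounded by a constant times $\wt\vartheta:=(1+|\vartheta|)^q$.
\item[(iii)] Sign symmetry: $g(z,S\vartheta)=-g(z,\vartheta)$ for some diagonal matrix $S$ with entries $\pm1$.
\item[(iv)] Gaussian initialization: the $\xi_{k,m}$ are i.i.d.\ $\mathcal N(0,\Sigma)$, independent of the data and the noise, with $\Sigma$ diagonal and possibly singular.
\item[(v)] Data and loss: inputs satisfy $|x|\le1$. The loss $\ell(\cdot,y)$ is non-negative and $C^2$. Its value, gradient and Hessian are bounded on bounded sets, uniformly in $y$.
\end{itemize}
\end{assumption}

Condition (i) holds for the root-mean-square normalization $\nu(h)=h/\sqrt{1+|h|^2}$. Conditions (ii) and (iii) hold for the perceptron unit $g(z,(v,w,b))=v\,\varphi(w\cdot z+b)$ with $\varphi=\tanh$ or GELU, where $S$ flips the sign of $v$. They also hold for a softmax attention head on a fixed number of tokens, where $S$ flips the output matrix.

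The network does not become linear in its weights as it grows. For instance, take $d=1$, the normalization above, $g(z,\vartheta)=\vartheta z$ and $\theta_{k,m}=u/\sqrt P$, so that $\norm\theta=|u|$. Then \eqref{eq:net} is the Euler scheme for $\dot h=u\,\nu(h)$, whose solution at time one is a nonlinear function of $u$ for $x\neq0$.

\section{Dynamics of the network under private gradient descent}

Let $N(t)$ be the noise accumulated by step $t$, and write
\[
\theta(t)=\xi+N(t)+U(t).
\]
The noise has Euclidean norm of order $\zeta\sqrt P$, but it is independent across layers. The shift $U(t)$ has no useful independence, but its Euclidean norm is bounded. Section \ref{sec:var} introduces a norm that controls the network and accommodates both terms, and Section \ref{sec:noise} estimates it. The comparison with noiseless training follows in Section \ref{sec:cost}. In Section \ref{sec:global}, we combine it with a gradient lower bound from the first layers.

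\subsection{Variation in the layer index and bounds on the hidden states}\label{sec:var}

Let $\KK$ be a separable Hilbert space and $A=(A_1,\dots,A_L)\in\KK^L$. For $0\le i\le j\le L$, define
\[
A_{i,j}=\sum_{i<k\le j}A_k,\qquad \mathbb A_{i,j}=\sum_{i<k<l\le j}A_k\otimes A_l,\qquad |A|_{i,j}=\max\big(\norm{A_{i,j}},\norm{\mathbb A_{i,j}}^{1/2}\big),
\]
using the Hilbert tensor norm. For $i\le k\le j$ we have
\begin{equation}\label{eq:chen}
\mathbb A_{i,j}=\mathbb A_{i,k}+\mathbb A_{k,j}+A_{i,k}\otimes A_{k,j},
\end{equation}
and hence $|A|_{i,j}\le|A|_{i,k}+|A|_{k,j}$. The $5/2$-variation of $A$ is
\[
[A]_{i,j}=\max_{i=k_0<\dots<k_r=j}\Big(\sum_{a=1}^r|A|_{k_{a-1},k_a}^{5/2}\Big)^{2/5},\qquad [A]=[A]_{0,L}.
\]
Its $5/2$-th power is superadditive over adjacent intervals. A pair of sequences $(A,B)$ is regarded as one sequence in $\KK\oplus\KK$.

\begin{lemma}\label{lem:var}
Let $A,B,Y\in\KK^L$.
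\begin{itemize}
\item[(i)] $[A+Y]_{i,j}\le[A]_{i,j}+\sum_{i<k\le j}\norm{Y_k}$.
\item[(ii)] $[(A,\mu B)]\le[A]+\sqrt\mu\,[(A,B)]$ for $\mu\in[0,1]$.
\item[(iii)] Suppose that the $A_k$ are independent and centred, with $\E\norm{A_k}^{20}\le aL^{-10}$. Then there is a random variable $V$ with $\E V^{20}\le Ca$ such that $[A]_{i,j}\le V((j-i)/L)^{2/5}$ for all $i\le j$.
\end{itemize}
\end{lemma}

We apply these definitions to the residual blocks themselves. Let $\HH$ be the Sobolev space $H^{d'+6}(\mathbb B;\R^d)$, which embeds continuously in $C^5_b(\mathbb B;\R^d)$. For $A\in\HH^L$, let $\phi^A_{i,j}$ be the map that sends $h_i$ to $h_j$ under the recursion $h_k=h_{k-1}+A_k(\nu(h_{k-1}))$. The network \eqref{eq:net} corresponds to
\[
A_k(\theta)=\frac1{\sqrt P}\sum_{m=1}^M\mathsf g(\theta_{k,m}),\qquad \mathsf g(\vartheta)=g(\cdot,\vartheta)\in\HH.
\]

\begin{lemma}\label{lem:flow}
Fix $K>0$. If $A,B\in\HH^L$ satisfy $[(A,B)]_{i,j}\le K$, then for all $\mu\in[0,1]$,
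\[
\norm{\phi^A_{i,j}-\mathrm{id}}_{C^2}\le C[A]_{i,j}\qquad\text{and}\qquad\norm{\phi^{A+\mu B}_{i,j}-\phi^A_{i,j}}_{C^1}\le C\mu.
\]
\end{lemma}
Lemmas \ref{lem:var} and \ref{lem:flow} are proved in Appendices \ref{app:var} and \ref{app:flow}.

\subsection{Effect of the noise on outputs and gradients}\label{sec:noise}

We use Burkholder's inequality \cite{burk} in the following form. Martingale differences $X_k$ with values in a Hilbert space satisfy
\begin{equation}\label{eq:burk}
\Big\lVert\sum_kX_k\Big\rVert_{L^{20}}\le C\Big(\sum_k\norm{X_k}_{L^{20}}^2\Big)^{1/2},
\end{equation}
with an absolute constant $C$.

By Assumption \ref{ass} (iii) and (iv), $\mathsf g(\xi_{k,m})$ is centred. Thus \eqref{eq:burk} gives $\norm{A_k(\xi)}_{L^{20}}\le C\sqrt{M/P}=CL^{-1/2}$. For $K\ge1$, let $\EE_K$ be the event that for all $0\le i<j\le L$,
\begin{equation}\label{eq:event}
[A(\xi)]_{i,j}\le K\Big(\frac{j-i}L\Big)^{2/5}\qquad\text{and}\qquad\frac1{jM}\sum_{k\le j}\sum_m\wt{\xi_{k,m}}^4\le K^4.
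\end{equation}
Lemma \ref{lem:var} (iii) and the weak maximal inequality for averages of i.i.d.\ variables give $\Prob(\EE_K^c)\le CK^{-4}$, with $C$ independent of $K$.

\begin{lemma}\label{lem:main}
Fix $K\ge1$ and $R>0$.
\begin{itemize}
\item[(i)] On $\EE_K$, for every $(x,y)$, the maps $U\mapsto F(x,\xi+U)$ and $U\mapsto\nabla\ell_{x,y}(\xi+U)$ are bounded by $C$ and $C$-Lipschitz on the ball $\norm U\le R$.
\item[(ii)] Let $s\in(0,1]$. Let $N$ be independent of $\xi$, with i.i.d.\ centred Gaussian entries of variance at most $s^2$. There is a function $\varrho\geq0$ of $(\xi,N)$ with $\E\varrho^2\le Cs^2$ such that, on $\EE_K\cap\{\varrho\le1\}$,
\[
|F(x,\xi+N+U)-F(x,\xi+U)|+\norm{\nabla\ell_{x,y}(\xi+N+U)-\nabla\ell_{x,y}(\xi+U)}\le C\varrho
\]
simultaneously for all $(x,y)$ and all $\norm U\le R$.
\end{itemize}
\end{lemma}

\begin{proof}
Assumption \ref{ass} (ii), the mean value theorem and the inequality $\wt{\vartheta+u}\le\wt\vartheta\wt u$ give
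\begin{align}
\norm{\mathsf g(\vartheta+u)-\mathsf g(\vartheta)}&\le C_0\wt\vartheta\wt u|u|,\label{eq:d1}\\
\norm{\mathsf g(\vartheta+u+u')-\mathsf g(\vartheta+u)-\mathsf g(\vartheta+u')+\mathsf g(\vartheta)}&\le C_0\wt\vartheta\wt u\wt{u'}|u||u'|,\label{eq:d2}
\end{align}
where $C_0$ depends only on $g$.

\emph{The shift.} For $|u|\le R$ we have $\wt u|u|\le|u|+C|u|^2$. On $\EE_K$ we also have $\max_{k,m}\wt{\xi_{k,m}}\le KP^{1/4}$. By \eqref{eq:d1}, Cauchy--Schwarz and \eqref{eq:event}, for $\norm U\le R$,
\begin{equation}\label{eq:shift}
\sum_{k\le j}\norm{A_k(\xi+U)-A_k(\xi)}\le C_0K\sqrt{j/L}\,\norm U+CP^{-1/4}.
\end{equation}
Lemma \ref{lem:var} (i) then gives $[A(\xi+U)]\le C$. By Lemma \ref{lem:flow}, the hidden states and the first two derivatives of all the maps $\phi_{i,j}^{A(\xi+U)}$ are bounded by $C$. The chain rule reads
\begin{equation}\label{eq:grad}
\nabla_{\theta_{k,m}}\ell_{x,y}(\theta)=\frac1{\sqrt P}\,\partial_\vartheta g\big(\nu(h_{k-1}),\theta_{k,m}\big)^{\top}\pi_k,\qquad \pi_k=D\phi^{A(\theta)}_{k,L}(h_k)^\top\nabla\ell(h_L,y).
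\end{equation}
Hence $\norm{\nabla\ell_{x,y}(\xi+U)}^2\le CP^{-1}\sum_{k,m}\wt{\xi_{k,m}}^2\le C$.

\emph{The noise.} Let $\Delta=A(\xi+N)-A(\xi)$. The laws of $\xi_{k,m}$ and $\xi_{k,m}+N_{k,m}$ are both invariant under $S$, so $\mathsf g(\xi_{k,m}+N_{k,m})-\mathsf g(\xi_{k,m})$ is centred. By \eqref{eq:d1}, its $L^{20}$ norm is at most $Cs$. By \eqref{eq:burk}, the sequence $(A(\xi),\Delta/s)$ therefore satisfies the hypothesis of Lemma \ref{lem:var} (iii) with $a\le C$. Define
\[
\Gamma=[(A(\xi),\Delta/s)],\qquad\Theta^2=\frac1P\sum_{k,m}\wt{\xi_{k,m}}^2\wt{N_{k,m}}^2|N_{k,m}|^2,\qquad\varrho=s(1+\Gamma)^2+\Theta.
\]
Then $\E\Gamma^4\le C$ and $\E\Theta^2\le Cs^2$, so $\E\varrho^2\le Cs^2$.

\emph{Comparison of hidden states.} We work on $\EE_K$. Let $\norm U,\norm{U'}\le R$, and compare $\theta=\xi+U$ with $\theta'=\xi+N+U'$. Put $\mu=\varrho+\norm{U-U'}$ and assume $0<\mu\le1$. We also allow $N=0$ with $\varrho$ replaced by $0$, in which case $\Delta$ and $\Theta$ vanish. Write $A(\theta')-A(\theta)=\Delta+Y$, where
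\[
Y=\big(A(\xi+N+U')-A(\xi+N)-A(\xi+U')+A(\xi)\big)+\big(A(\xi+U')-A(\xi+U)\big).
\]
By \eqref{eq:d2}, \eqref{eq:d1} and Cauchy--Schwarz,
\[
\sum_k\norm{Y_k}\le C\Theta\norm{U'}+C\norm{U-U'}\le C\mu.
\]
Next, $[(A(\xi),\Delta/\mu)]\le K+1$. This is clear if $\Delta=0$. Otherwise $s/\mu\le(1+\Gamma)^{-2}$, and it follows from Lemma \ref{lem:var} (ii). Setting $B=(\Delta+Y)/\mu$, we have
\[
(A(\theta),B)=(A(\xi),\Delta/\mu)+\big(A(\xi+U)-A(\xi),\,Y/\mu\big).
\]
Thus $[(A(\theta),B)]\le C$ by Lemma \ref{lem:var} (i) and \eqref{eq:shift}. Since $A(\theta')=A(\theta)+\mu B$, Lemma \ref{lem:flow} gives $|h_k'-h_k|\le C\mu$ for all $k$, where primes denote quantities computed at $\theta'$. The two bounds of that lemma and Assumption \ref{ass} (v) then give $|\pi_k'-\pi_k|\le C\mu$.

\emph{Comparison of gradients.} In \eqref{eq:grad}, we first replace $(h,\pi)$ by $(h',\pi')$, then replace $U$ by $U'$, and finally add $N$. As $|U_{k,m}-U'_{k,m}|\le\mu$, this gives
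\[
\sqrt P\,\big|\nabla_{\theta_{k,m}}\ell_{x,y}(\theta')-\nabla_{\theta_{k,m}}\ell_{x,y}(\theta)\big|\le C\wt{\xi_{k,m}}\big(\mu+\wt{N_{k,m}}|N_{k,m}|\big).
\]
Summing the squares, $\norm{\nabla\ell_{x,y}(\theta')-\nabla\ell_{x,y}(\theta)}\le C(\mu+\Theta)\le C\mu$.

Taking $U=U'$ proves (ii). Taking $N=0$ proves the Lipschitz bounds in (i) when $\norm{U-U'}\le1$, and they extend to the whole ball by subdividing segments.
\end{proof}

The projection $\Pi_c$ is $1$-Lipschitz and bounded by $c$. On $\EE_K$ we therefore have, for every $\DD$ and all $\norm U,\norm{U'}\le R$,
\begin{equation}\label{eq:G}
\norm{G_\DD(\xi+N+U')-G_\DD(\xi+U)}\le C\big(\varrho+\norm{U-U'}\big),
\end{equation}
where $C$ now also depends on $c$. This holds even when $\varrho>1$, since the left side is at most $2c$.

The next lemma shows that a threshold independent of the size of the network makes clipping inactive along the noiseless run.

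\begin{lemma}\label{lem:descent}
Fix $K\geq1$ and $\tau>0$. There is a constant $C_1$ such that the following holds on $\EE_K$, for every $\DD$, if $c\ge C_1$, $\eta\le1/C_1$ and $\eta T\le\tau$. For all $t<T$, we have $G_\DD(\theta^\DD(t))=\nabla J_\DD(\theta^\DD(t))$ and
\begin{equation}\label{eq:descent}
J_\DD(\theta^\DD(t+1))\le J_\DD(\theta^\DD(t))-\frac\eta2\norm{\nabla J_\DD(\theta^\DD(t))}^2.
\end{equation}
Moreover $\norm{\theta^\DD(t)-\xi}^2\le2\tau J_\DD(\xi)$ for all $t\le T$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:main} (i), $J_\DD(\xi)\le J_0$ on $\EE_K$ for a constant $J_0$. Let $C_1$ be the constant of Lemma \ref{lem:main} (i) for $R=\sqrt{2\tau J_0}+1$. We argue by induction on $t$. If the distance bound holds at step $t$, then clipping is inactive and the step has length at most one. The next iterate is thus within distance $R$ of $\xi$, where $\nabla J_\DD$ is $C_1$-Lipschitz, and \eqref{eq:descent} follows. Summing \eqref{eq:descent} and using Cauchy--Schwarz gives the distance bound at step $t+1$.
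\end{proof}

\subsection{Depth-independent cost of privacy}\label{sec:cost}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and fix $c,\tau>0$ and $\beta\in(0,1)$. There are $C,\zeta_0>0$ such that the following holds for all $L,M\ge1$, all $\eta,T$ with $\eta T\le\tau$, and all $\zeta\le\zeta_0$.
\begin{itemize}
\item[(i)] For every training set, with probability at least $1-\beta$,
\[
\sup_{|x|\le1}\big|F(x,\theta(T))-F(x,\theta^{\DD_n}(T))\big|\le C\,\frac{\sqrt{\log(1/\delta)}}{n\epsilon}.
\]
\item[(ii)] If the samples are drawn i.i.d.\ from $\DD$, then with probability at least $1-\beta$,
\[
\sup_{|x|\le1}\big|F(x,\theta(T))-F(x,\theta^{\DD}(T))\big|\le C\Big(\frac{\sqrt{\log(1/\delta)}}{n\epsilon}+\frac1{\sqrt n}\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
We treat both cases together, taking $\DD=\DD_n$ in case (i). Choose $K$ with $\Prob(\EE_K^c)\le\beta/3$. Define
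\[
N(t)=-\eta\sigma\sum_{t'<t}Z(t'),\qquad U(t)=\theta(t)-\xi-N(t),\qquad \overline U(t)=\theta^\DD(t)-\xi.
\]
Because of clipping, $U(t)$ and $\overline U(t)$ have norm at most $R=c\tau$. The entries of $N(t)$ are i.i.d.\ Gaussian with variance at most $s^2$, where $s=4c\tau\zeta$. We take $\zeta_0$ small enough that $s\le1$. Let $\varrho_t$ be the variable associated with $N(t)$ by Lemma \ref{lem:main} (ii), so that $\E\varrho_t\le C\zeta$.

Let $\chi_t=\norm{G_{\DD_n}(\theta^\DD(t))-G_\DD(\theta^\DD(t))}$. In case (i), $\chi_t=0$. In case (ii), $\theta^\DD(t)$ is independent of the sample and the clipped gradients have norm at most $c$, so $\E\chi_t\le c/\sqrt n$.

On $\EE_K$, inequality \eqref{eq:G} shows that $e_t=\norm{U(t)-\overline U(t)}$ satisfies
\[
e_0=0,\qquad e_{t+1}\le(1+C\eta)e_t+\eta(C\varrho_t+\chi_t).
\]
Hence $e_T\le C\exp(C\tau)\,\eta\sum_{t<T}(\varrho_t+\chi_t)$. Apply Markov's inequality to this sum and to $\varrho_T$, each at level $\beta/3$. With probability at least $1-\beta$, the event $\EE_K$ holds, $\varrho_T\le C\zeta$, and $e_T$ is at most $C\zeta$ in case (i) or $C(\zeta+n^{-1/2})$ in case (ii). For $\zeta_0$ small we then have $\varrho_T\le1$, and Lemma \ref{lem:main} bounds the difference of the outputs by $C(\varrho_T+e_T)$.
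\end{proof}

\begin{remark}\
\begin{itemize}
\item By Assumption \ref{ass} (v), the same bounds hold for the difference of the training or test losses. When $\epsilon\gg\sqrt{\log(1/\delta)/n}$, the privacy term in (ii) is negligible next to the sampling term, however large the network.
\item If $c$ and $\eta$ are chosen as in Lemma \ref{lem:descent}, the run used for comparison is ordinary gradient descent.
\item The proof of (i) allows the empirical measure to change from step to step. It therefore covers any sequence of minibatches shared by the two runs, and any noise level $\sigma$, with $\zeta$ replaced by $\eta\sigma\sqrt T$.
\end{itemize}
\end{remark}

The constant obtained in this proof is doubly exponential in a power of $\tau$. If we ask for stationarity instead of closeness to one particular run, a penalty lets the training time grow with $n\epsilon$ while the constants stay fixed. Let
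\[
J^\lambda(\theta)=J_{\DD_n}(\theta)+\frac\lambda2\norm{\theta-\xi}^2.
\]

\begin{theorem}\label{thm:stat}
Let Assumption \ref{ass} hold, and fix $\lambda>0$ and $\beta\in(0,1)$. There are $c,\eta,\tau_0,\zeta_0,C>0$ such that the following holds for all $L,M\ge1$, all training sets and all $\zeta\le\zeta_0$. Run \eqref{eq:dpgd} for $T=\lceil\tau_0/(\eta\zeta)\rceil$ steps, and draw $\hat t$ uniformly from $\{0,\dots,T-1\}$. With probability at least $1-\beta$, there is a weight vector $\bar\theta$ such that
\[
\norm{\nabla J^\lambda(\bar\theta)}+\sup_{|x|\le1}\big|F(x,\theta(\hat t))-F(x,\bar\theta)\big|\le C\sqrt\zeta.
\]
\end{theorem}

This is the general rate $(\sqrt p\,\zeta)^{1/2}$ without the dependence on $p$. The vector $\bar\theta$ is the iterate with its noise removed. It appears because the gradient of the penalty at $\theta(\hat t)$ contains the noise itself.

\begin{proof}
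Choose $K$ with $\Prob(\EE_K^c)\le\beta/4$, and a constant $J_0$ with $J_{\DD_n}(\xi)\le J_0$ on $\EE_K$. Put $R_0=\sqrt{2(J_0+1)/\lambda}$. Let $c$ be the constant of Lemma \ref{lem:main} (i) for $R=R_0+1$, and take $\eta=1/(c+\lambda R)$. Define
\[
N(0)=0,\qquad N(t+1)=(1-\eta\lambda)N(t)-\eta\sigma Z(t),\qquad U(t)=\theta(t)-\xi-N(t).
\]
The entries of $N(t)$ are i.i.d.\ Gaussian with variance at most $s^2=\eta\sigma^2/\lambda$. For $\zeta_0$ small in terms of $\tau_0$, we have $\eta T\le2\tau_0/\zeta$ and $s^2\le32c^2\tau_0\zeta/\lambda\le1$. The associated variables $\varrho_t$ thus satisfy
\begin{equation}\label{eq:budget}
\E\varrho_t^2\le C\tau_0\zeta,\qquad\E\Big[\eta\sum_{t<T}\varrho_t^2\Big]\le C\tau_0^2,
\end{equation}
with $C$ independent of $\tau_0$.

We work on $\EE_K$. Write $\Phi_t=J^\lambda(\xi+U(t))$ and $d_t=\nabla J^\lambda(\xi+U(t))$. Suppose that $\norm{U(t)}\le R_0$. Then $\norm{U(t+1)}\le R$, and clipping is inactive at $\xi+U(t)$. By \eqref{eq:G},
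\[
U(t+1)=U(t)-\eta(d_t+E_t),\qquad\norm{E_t}\le C_2\varrho_t,
\]
for a constant $C_2$. Since $\nabla J^\lambda$ is $(1/\eta)$-Lipschitz within distance $R$ of $\xi$,
\[
\Phi_{t+1}\le\Phi_t-\eta\,d_t\cdot(d_t+E_t)+\frac\eta2\norm{d_t+E_t}^2\le\Phi_t-\frac\eta2\norm{d_t}^2+\frac\eta2C_2^2\varrho_t^2.
\]
By \eqref{eq:budget}, we can fix $\tau_0$ so that $\frac\eta2C_2^2\sum_{t<T}\varrho_t^2\le1$ with probability at least $1-\beta/4$. On this event, induction gives $\Phi_t\le J_0+1$, and hence $\norm{U(t)}\le R_0$, for all $t\le T$. Summing over $t$,
\[
\frac1T\sum_{t<T}\norm{d_t}^2\le\frac{2(J_0+1)}{\eta T}\le C\zeta.
\]
Two more applications of Markov's inequality, each at level $\beta/4$, give $\norm{d_{\hat t}}\le C\sqrt\zeta$ and $\varrho_{\hat t}\le C\sqrt\zeta$. For $\zeta_0$ small, Lemma \ref{lem:main} (ii) yields the result with $\bar\theta=\xi+U(\hat t)$.
\end{proof}

\subsection{Global convergence to the Bayes risk}\label{sec:global}

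We now give an absolute guarantee for one architecture. Split the state as $h=(u,o)\in\R^{d-1}\times\R$, start from $h_0=(x,0)$, and take
\begin{equation}\label{eq:tanh}
\nu(h)=\frac u{\sqrt{1+|u|^2}},\qquad g\big(z,(v,a,w,b)\big)=(v,a)\tanh(w\cdot z+b),\qquad\ell(h,y)=\frac12(o-y)^2.
\end{equation}
Every block writes to the output coordinate $o$, and no block reads it. We abbreviate $\nu(u,o)$ to $\nu(u)$. The weights $v,w,b$ are initialized as standard Gaussians and the weights $a$ at zero. All of them are trained by \eqref{eq:dpgd} with the same learning rate.

Let $\DD$ be any distribution with $|x|\le1$ and $|y|\le1$, so that Assumption \ref{ass} holds. Write $f_\theta(x)=o_L$ for the prediction, $f^*(x)=\E[y\mid x]$ for the regression function, and $\norm\cdot_\DD$ for the norm of $L^2(\DD)$. The excess of $J_\DD(\theta)$ over the Bayes risk is $\frac12\norm{f_\theta-f^*}_\DD^2$.

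\begin{theorem}\label{thm:global}
For every such $\DD$ and all $\gamma,\beta\in(0,1)$, there are $c,\eta,T,L_0$ and $\zeta_0>0$ with the following property. For all $L\ge L_0$ and $M\ge1$, if the samples are i.i.d.\ from $\DD$ and $\zeta+n^{-1/2}\le\zeta_0$, then DP-GD on the network \eqref{eq:tanh} satisfies
\[
\Prob\Big(\norm{f_{\theta(T)}-f^*}_\DD\le2\gamma\Big)\ge1-\beta.
\]
\end{theorem}

As in \cite{CRX}, the gradient lower bound comes from the first layers, where the hidden states are still close to the inputs. The variation bound tells us how many layers can be used.

\begin{lemma}\label{lem:lower}
Fix $\DD,\gamma,\beta$ and $K\ge1$. There is $\kappa>0$ such that for every $R>0$ there is $L_0$ with the following property. For all $L\ge L_0$ and $M\ge1$, there is an event $\mathcal F$ of probability at least $1-\beta/3$ such that, on $\EE_K\cap\mathcal F$,
\[
\norm{\nabla J_\DD(\xi+U)}\ge\frac\kappa{1+\norm U}\qquad\text{whenever }\norm U\le R\text{ and }\norm{f_{\xi+U}-f^*}_\DD\ge\gamma.
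\]
\end{lemma}

\begin{proof}
\emph{Approximation by the initial features.} The map $x\mapsto\nu(x)$ is a homeomorphism of the closed unit ball onto its image. By universal approximation \cite{hornik}, the functions $\tanh(w\cdot\nu(x)+b)$ therefore span a dense subspace of the square-integrable functions of $x$. Take a finite combination close to $f^*$, and replace each term by its Gaussian average over a small ball of parameters. This gives a measurable function $\psi$, bounded by some $B\ge1$, such that
\[
f^\psi(x)=\E_{w,b}\big[\psi(w,b)\tanh(w\cdot\nu(x)+b)\big]\qquad\text{satisfies}\qquad\norm{f^\psi-f^*}_\DD\le\gamma/6.
\]
Let $w_{k,m},b_{k,m}$ denote the initial weights, put $\psi_{k,m}=\psi(w_{k,m},b_{k,m})$, and set
\[
f^{(j)}(x)=\frac1{jM}\sum_{k\le j}\sum_m\psi_{k,m}\tanh(w_{k,m}\cdot\nu(x)+b_{k,m}).
\]
This is the average of the first $jM\ge j$ terms of an i.i.d.\ sequence. By the strong law of large numbers in $L^2(\DD)$, there is $j_0\ge1$, independent of $L$ and $M$, such that the event
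\[
\mathcal F=\big\{\norm{f^{(j)}-f^\psi}_\DD\le\gamma/6\text{ for all }j_0\le j\le L\big\}
\]
has probability at least $1-\beta/3$.

\emph{The first layers stay close to the input.} Let $\iota\in(0,1)$, to be chosen in terms of $K,B,\gamma$ and the architecture only. Given $\norm U\le R$, put
\[
j=\big\lfloor\iota^2L/(1+\norm U)^2\big\rfloor.
\]
For $L_0$ large in terms of $R$ and $\iota$, we have $j\ge j_0$ and $2R/\sqrt j\le\iota$, and the last term of \eqref{eq:shift} is at most $\iota$. By \eqref{eq:event}, \eqref{eq:shift} and Lemma \ref{lem:var} (i),
\[
[A(\xi+U)]_{0,j}\le K\iota^{4/5}+C_0K\iota+\iota.
\]
Take $\iota$ small enough that this is at most one. Lemma \ref{lem:flow} then shows that the hidden states at $\xi+U$ satisfy $\max_{k\le j}|u_k-x|\le C_3\iota^{4/5}$. The constant $C_3$ depends on $K$ but not on $R$.

\emph{A descent direction.} The states $u_k$ do not depend on the output weights $a=(a_{k,m})$, so $f_\theta$ is linear in $a$. Let $\tilde f$ be the prediction obtained from $\xi+U$ by replacing $a$ with
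\[
\tilde a_{k,m}=\frac{\sqrt P}{jM}\,\psi_{k,m}\mathbf 1_{\{k\le j\}}.
\]
Since $\lfloor r\rfloor\ge r/2$ for $r\ge1$, we have $\norm{\tilde a}\le B\sqrt{L/j}\le2B(1+\norm U)/\iota$. The maps $\tanh$ and $\nu$ are $1$-Lipschitz and $|\nu|\le1$, so
\[
|\tilde f(x)-f^{(j)}(x)|\le\frac B{jM}\sum_{k\le j}\sum_m\big(|w_{k,m}|\,|u_{k-1}-x|+2|U_{k,m}|\big)\le B\big(KC_3\iota^{4/5}+\iota\big).
\]
Fix $\iota$ so that this is at most $\gamma/6$. Then $\norm{\tilde f-f^*}_\DD\le\gamma/2$. With $f=f_{\xi+U}$, linearity in $a$ gives
\[
\nabla_aJ_\DD(\xi+U)\cdot(a-\tilde a)=\int(f-f^*)(f-\tilde f)\,d\DD\ge\norm{f-f^*}_\DD\Big(\norm{f-f^*}_\DD-\frac\gamma2\Big)\ge\frac{\gamma^2}2.
\]
The output weights start at zero, so $\norm a\le\norm U$. The claim follows with $\kappa=\gamma^2/(2+4B/\iota)$, which does not depend on $R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
Choose $K$ with $\Prob(\EE_K^c)\le\beta/3$, and let $\kappa$ be given by Lemma \ref{lem:lower}. Put $\tau=2\kappa^{-2}e^{2/\kappa}$, and take $L_0$ from that lemma with $R=\sqrt\tau$. With $C_1$ from Lemma \ref{lem:descent}, set $c=C_1$, $T=\lceil C_1\tau\rceil$ and $\eta=\tau/T$.

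Consider the population run on $\EE_K\cap\mathcal F$. Let $d_t=\nabla J_\DD(\theta^\DD(t))$, and let $r_t=\eta\sum_{t'<t}\norm{d_{t'}}$ be the length of the path. Since $f_\xi=0$, we have $J_\DD(\xi)\le1/2$. By Lemma \ref{lem:descent}, the run stays within distance $R$ of $\xi$ and satisfies $\eta\sum_{t<T}\norm{d_t}^2\le1$.

Suppose that $\norm{f_{\theta^\DD(t)}-f^*}_\DD\ge\gamma$ for all $t<T$. Then $\norm{d_t}\ge\kappa/(1+r_t)$, so
\[
1\ge\eta\sum_{t<T}\norm{d_t}^2\ge\kappa\sum_{t<T}\frac{r_{t+1}-r_t}{1+r_t}\ge\kappa\log(1+r_T).
\]
It follows that $\norm{d_t}\ge\kappa e^{-1/\kappa}$ for all $t<T$. This gives $1\ge\tau\kappa^2e^{-2/\kappa}=2$, a contradiction. The risk is non-increasing by \eqref{eq:descent}, so $\norm{f_{\theta^\DD(T)}-f^*}_\DD<\gamma$.

Finally, apply Theorem \ref{thm:main} (ii) with failure probability $\beta/3$, and take $\zeta_0$ small enough that its bound is at most $\gamma$.
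\end{proof}

\section{Sharpness of the results}\label{sec:sharp}

In the examples of this section, $d=1$, $\xi=0$, $T=1$, all inputs are zero and $\ell(h,y)=\frac12(h-y)^2$.

\subsection{Optimality of the rate}

\begin{proposition}
Take $g(z,\vartheta)=\vartheta$, labels in $\{0,1\}$ and $c=\eta=1$. Let $1/n\le\epsilon\le1$ and $\delta\le\epsilon/10$. For every $(\epsilon,\delta)$-private algorithm, there is a training set on which its output differs from $F(0,\theta^{\DD_n}(1))$ by at least $1/(4n\epsilon)$ with probability greater than $1/10$.
\end{proposition}
\begin{proof}
Clipping is inactive, and $F(0,\theta^{\DD_n}(1))$ is the mean of the labels. We use the standard group privacy argument. Let $k=\lfloor1/\epsilon\rfloor$, and consider the training sets with no label equal to one and with $k$ such labels. Their means differ by $k/n\ge1/(2n\epsilon)$. If the claim failed for both, the output would exceed $k/(2n)$ with probability at most $0.1$ on the first and at least $0.9$ on the second. Applying privacy $k$ times would give $0.9\le0.1e+ke\delta\le0.2e$, which is false.
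\end{proof}

With labels in the unit ball of $\R^d$, the same step computes a $d$-dimensional mean. The lower bounds for private mean estimation in \cite{BST} then show that the constant in Theorem \ref{thm:main} (i) must depend on $d$.

\subsection{Role of the symmetry and of the scaling}

\begin{proposition}\
\begin{itemize}
\item[(i)] Take $g(z,\vartheta)=1-\cos\vartheta$, which violates only Assumption \ref{ass} (iii), and $c=\eta=1$. The noiseless output is $0$. The private output has mean $\sqrt P(1-e^{-8\zeta^2})$ and variance at most $1$.
\item[(ii)] Replace $P^{-1/2}$ in \eqref{eq:net} by $P^{-\alpha}$ with $\alpha>1/2$. Take $g(z,(a,b))=a\cos b$, all labels equal to $1$, $c=P^{1/2-\alpha}$ and $\eta=P^{2\alpha-1}$. The noiseless output is $1$. The private output has mean $\exp(-8\zeta^2P^{2\alpha-1})$ and variance at most $P^{-1}+16\zeta^2$.
\end{itemize}
\end{proposition}
\begin{proof}
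Recall that $\E\cos X=e^{-s^2/2}$ for $X\sim\mathcal N(0,s^2)$. In (i), the initial gradient vanishes and the private weights are i.i.d.\ $\mathcal N(0,16\zeta^2)$. In (ii), every initial gradient has norm exactly $c$, and the noiseless step sets $(a,b)=(P^{\alpha-1},0)$ in every unit. The private output is
\[
P^{-\alpha}\sum_{i=1}^P(P^{\alpha-1}+X_i)\cos X_i',
\]
where the $X_i,X_i'$ are i.i.d.\ $\mathcal N(0,16\zeta^2P^{2\alpha-1})$. In both cases the means and variance bounds follow by independence.
\end{proof}

In (ii), the threshold and the learning rate are those that make the noiseless step independent of the size of the network. The private step nevertheless loses its signal once $P^{2\alpha-1}\gg\zeta^{-2}$. For the scaling $\alpha=1$, this happens at the size $p\approx\zeta^{-2}$ at which the general bounds become empty.

\section{Conclusion}

For residual networks with square-root scaling, the cost of privacy in gradient descent is bounded uniformly in the depth and the block width, at the optimal rate in $n\epsilon$. The relevant size of the noise is its variation in the layer index.

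Several questions remain. Our constants depend on the dimension of the residual stream, and they grow very quickly with the training time or with $1/\lambda$. The bounds thus identify a scaling and are not numerical predictions. Theorem \ref{thm:global} gives no usable rate in the target accuracy, and its proof requires an output coordinate that the blocks do not read. Finally, the flow estimates need smooth units, so ReLU networks are not covered.

\appendix

\section{Properties of the variation norm}\label{app:var}

\begin{proof}[Proof of Lemma \ref{lem:var}]
(i) Let $y_{i,j}=\sum_{i<k\le j}\norm{Y_k}$. The second-order sum of $A+Y$ over $(i,j]$ is
\[
\mathbb A_{i,j}+\sum_{i<l\le j}A_{i,l-1}\otimes Y_l+\sum_{i<k\le j}Y_k\otimes A_{k,j}+\sum_{i<k<l\le j}Y_k\otimes Y_l.
\]
Its norm is at most $[A]_{i,j}^2+2[A]_{i,j}y_{i,j}+y_{i,j}^2$. Hence $|A+Y|_{i,j}\le[A]_{i,j}+y_{i,j}$ on every interval. Apply this to the intervals of a partition, then use Minkowski's inequality and the superadditivity of $[A]^{5/2}$.

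(ii) The second-order sum of $(A,\mu B)$ has four orthogonal components. One is $\mathbb A_{i,j}$. The other three are those of $(A,B)$ multiplied by $\mu$, $\mu$ and $\mu^2$. Its norm is thus at most $|A|_{i,j}^2+\mu|(A,B)|_{i,j}^2$. The first-order sum has norm at most $|A|_{i,j}+\mu|(A,B)|_{i,j}$. Therefore
\[
|(A,\mu B)|_{i,j}\le|A|_{i,j}+\sqrt\mu\,|(A,B)|_{i,j},
\]
and Minkowski's inequality concludes.

(iii) By \eqref{eq:burk}, $\E\norm{A_{i,j}}^{20}\le Ca((j-i)/L)^{10}$. The terms of $\mathbb A_{i,j}=\sum_{i<l\le j}A_{i,l-1}\otimes A_l$ are martingale differences whose two factors are independent. A second use of \eqref{eq:burk} gives $\norm{\mathbb A_{i,j}}_{L^{20}}\le Ca^{1/10}(j-i)/L$. Thus $\E|A|_{i,j}^{20}\le Ca((j-i)/L)^{10}$.

Call $(i,j]\subset(0,L]$ dyadic if $j-i=2^r$ and $2^r$ divides $i$. Let $V_0$ be the maximum of $|A|_{i,j}\,((j-i)/L)^{-2/5}$ over the dyadic intervals. There are at most $L/2^r$ of length $2^r$, so
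\[
\E V_0^{20}\le Ca\sum_{2^r\le L}\frac L{2^r}\Big(\frac{2^r}L\Big)^{10-8}\le Ca.
\]
Every interval is a disjoint union of dyadic intervals, with at most two of each length. Subadditivity and a geometric sum give $|A|_{i,j}\le CV_0((j-i)/L)^{2/5}$. Raising this to the power $5/2$ and summing over a partition proves the claim with $V=CV_0$.
\end{proof}

\section{Bounds on the flow and its derivatives}\label{app:flow}

We first prove a version of Davie's estimate \cite{davie} for increments in a Hilbert space.

\begin{lemma}\label{lem:davie}
Let $\Psi$ be a map from $\R^r$ to the bounded linear operators from $\KK$ to $\R^r$, of class $C^2$ with $\norm\Psi_{C^2}<\infty$. There are $c_*,C>0$, depending only on $r$ and $\norm\Psi_{C^2}$, such that every solution of $y_k=y_{k-1}+\Psi(y_{k-1})A_k$ satisfies
\[
|y_j-y_i|\le C[A]_{i,j}\qquad\text{whenever }[A]_{i,j}\le c_*.
\]
\end{lemma}
\begin{proof}
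Define $\Psi_2(y)(X\otimes X')=D\Psi(y)[\Psi(y)X]X'$. Each coordinate of this expression is a sum of $r$ products of bounded linear functionals of $X$ and $X'$. Hence $\Psi_2(y)$ extends to a bounded operator on $\KK\otimes\KK$, and it is bounded and Lipschitz in $y$. Set
\[
\mathcal R_{i,j}=y_j-y_i-\Psi(y_i)A_{i,j}-\Psi_2(y_i)\mathbb A_{i,j},
\]
so that $\mathcal R_{i,i}=\mathcal R_{i,i+1}=0$. By \eqref{eq:chen}, for $i\le k\le j$,
\begin{align*}
\mathcal R_{i,j}-\mathcal R_{i,k}-\mathcal R_{k,j}={}&\big(\Psi(y_k)-\Psi(y_i)-D\Psi(y_i)[\Psi(y_i)A_{i,k}]\big)A_{k,j}\\
&+\big(\Psi_2(y_k)-\Psi_2(y_i)\big)\mathbb A_{k,j}.
\end{align*}
Suppose that $[A]_{i,j}\le\omega\le1$ and $|\mathcal R_{i,k}|\le\omega^2$. Then $|y_k-y_i|\le C\omega$ and $|y_k-y_i-\Psi(y_i)A_{i,k}|\le C\omega^2$. Taylor's formula gives
\begin{equation}\label{eq:sew}
|\mathcal R_{i,j}-\mathcal R_{i,k}-\mathcal R_{k,j}|\le C_4\omega^3,
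\end{equation}
where $C_4\ge1$ depends only on $r$ and $\norm\Psi_{C^2}$.

Put $\Lambda=2C_4/(1-2^{-1/5})$ and $c_*=1/\Lambda$. We show by induction on $j-i$ that $|\mathcal R_{i,j}|\le\Lambda[A]_{i,j}^3$ whenever $[A]_{i,j}\le c_*$. Let $j-i\ge2$ and $\omega=[A]_{i,j}\le c_*$. Let $k$ be the largest index in $[i,j)$ with $[A]_{i,k}^{5/2}\le\omega^{5/2}/2$. By maximality and superadditivity, we also have $[A]_{k+1,j}^{5/2}\le\omega^{5/2}/2$. The induction hypothesis gives
\[
\max\big(|\mathcal R_{i,k}|,|\mathcal R_{k+1,j}|\big)\le2^{-6/5}\Lambda\omega^3\le\omega^2.
\]
We may therefore apply \eqref{eq:sew} to the triples $(i,k,j)$ and $(k,k+1,j)$, obtaining
\[
|\mathcal R_{i,j}|\le(2^{-1/5}\Lambda+2C_4)\omega^3=\Lambda\omega^3.
\]
The bound on $y_j-y_i$ now follows from the definition of $\mathcal R_{i,j}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flow}]
We treat $\mu$ as an additional state coordinate that does not move. Let $y=(h,\mu)$ and $X_k=(A_k,B_k)$, and define
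\[
\Psi(h,\mu)X_k=\big(A_k(\nu(h))+\mu B_k(\nu(h)),\,0\big).
\]
The flow of $y_k=y_{k-1}+\Psi(y_{k-1})X_k$ is $\Phi_{i,j}(h,\mu)=(\phi^{A+\mu B}_{i,j}(h),\mu)$. We claim that, if $[X]_{i,j}\le K$,
\begin{equation}\label{eq:jet}
\norm{\Phi_{i,j}-\mathrm{id}}_{C^2(\R^d\times[-1,1])}\le C[X]_{i,j}.
\end{equation}

Since $\HH$ embeds in $C^5_b$, the operator-valued map $\Psi$ is of class $C^4$. Its derivatives of order at most four are bounded when $\mu$ is bounded. Let $Q_k$ and $H_k$ be the first and second derivatives of $y_k$ with respect to $y_i$. They start from $Q_i=I$ and $H_i=0$, and satisfy
\begin{align*}
Q_k&=Q_{k-1}+D\Psi(y_{k-1})[Q_{k-1}]X_k,\\
H_k&=H_{k-1}+\big(D^2\Psi(y_{k-1})[Q_{k-1},Q_{k-1}]+D\Psi(y_{k-1})[H_{k-1}]\big)X_k.
\end{align*}
Thus $(y_k,Q_k,H_k)$ solves a recursion that is linear in $X_k$. Multiply its coefficients by a smooth compactly supported function of $(\mu,Q,H)$ that equals one when $|\mu|\le1$ and $|(Q-I,H)|\le1$. Lemma \ref{lem:davie} applies to the truncated recursion. Decrease $c_*$ so that $Cc_*\le1$. If $[X]_{i,j}\le c_*$, the truncated solution stays in the region where the cutoff equals one, so it coincides with the true solution. This proves \eqref{eq:jet} on intervals of variation at most $c_*$. It also holds on every interval of length one, directly from the definition of $\Psi$.

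For a general interval, take alternately the longest possible piece of variation at most $c_*$, which may be empty, and one further step. Each such pair has variation greater than $c_*$. By superadditivity, there are at most $2(K/c_*)^{5/2}+1$ pieces. Each of their flows preserves $\R^d\times[-1,1]$ and is within $C[X]_{i,j}\le CK$ of the identity in $C^2$. The chain rule, applied to this bounded number of compositions, gives \eqref{eq:jet}.

The first bound of the lemma is \eqref{eq:jet} with $B=0$, since $[(A,0)]_{i,j}=[A]_{i,j}\le K$. For the second, \eqref{eq:jet} bounds $\partial_\mu\phi^{A+\mu B}_{i,j}$ and $\partial_\mu D_h\phi^{A+\mu B}_{i,j}$ by $C$, and we integrate in $\mu$.
\end{proof}

\end{document}
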